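# Tight Competitive Ratios for Online Failure-Aware Assignment against an Adaptive Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In online failure-aware assignment, a platform recommends $s$ influencers to each arriving advertiser. Each recommendation succeeds independently with a known probability, each influencer has a capacity, and no outcome is observed until the end. We determine how well such a platform can compete with an offline policy that knows all arrivals and does observe outcomes.

Suppose that all capacities are at least $c$, and that every nonzero probability is at least a number $p$ known in advance. The probabilities are otherwise arbitrary. For every $s$, with or without node weights, the optimal randomized competitive ratio is exactly

$$\rho(p,c)=1-\Big(1+\frac{e^{p/c}-1}{p}\Big)^{-c}.$$

It is attained by a new form of RANKING in which the highest bidder may pass an arrival on. Without a lower bound on the probabilities, the optimal ratio is $1-(1+1/c)^{-c}$, and a deterministic algorithm attains it. Against the weaker offline optimum that observes no outcomes, we determine the optimal deterministic ratio for every capacity. We also determine the optimal randomized ratio against it when each influencer has a single known nonzero probability.

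## 1 INTRODUCTION

A social media platform that connects advertisers with influencers acts much faster than its users do. An advertiser expects a short list of candidates as soon as she arrives, while the negotiations that follow may last for days. Later advertisers must therefore be served before anyone knows which earlier deals have closed. An influencer who is recommended too often receives more offers than she can take, and one who is recommended too rarely stays idle.

Chen et al. [2022] introduced this problem as *failure-aware assignment*. They showed that a greedy algorithm is $1/2$-competitive against the best offline assignment. They also gave a $(1-1/e)$-competitive algorithm for the case where all capacities are equal and all nonzero probabilities are equal. In the application, however, capacities exceed one and probabilities differ from pair to pair. Moreover, their benchmark observes no outcomes either, so it does not measure what the missing feedback costs.

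We allow unequal probabilities and capacities. We compare with an offline policy that observes outcomes, which is the usual benchmark for matching with stochastic rewards. Our main result is that the optimal ratio is $\rho(p,c)$, where $c$ is the smallest capacity and $p$ is a known lower bound on the nonzero probabilities.

| | $p\to0$ | $p=1/4$ | $p=1/2$ | $p=3/4$ | $p=1$ |
|---|---|---|---|---|---|
| $c=1$ | 0.500 | 0.532 | 0.565 | 0.598 | 0.632 |
| $c=2$ | 0.556 | 0.574 | 0.593 | 0.613 | 0.632 |
| $c=5$ | 0.598 | 0.607 | 0.615 | 0.624 | 0.632 |

The hard instances use only the probabilities $0$ and $p$. Thus arbitrary probabilities in $[p,1]$ are no harder than equal ones, although they destroy the fixed preference order on which earlier tight analyses of RANKING rely.

In Section 3, we give a deterministic algorithm with ratio $1-(1+1/c)^{-c}$ for arbitrary probabilities, and show that no deterministic algorithm does better. In Section 4, we present the randomized algorithm and the matching upper bound. In Section 5, we return to the benchmark of Chen et al. and find the optimal ratio when each influencer has a single nonzero probability. For general probabilities we do not determine the optimal randomized ratio against that benchmark. Our results place it between $\rho(p,c)$ and $1-1/e$.

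### 1.1 RELATED WORKS

Online matching with stochastic rewards was introduced by Mehta and Panigrahi [2012]. It corresponds to $s=1$, and failure-aware algorithms are called *non-adaptive* there. For unit capacities and unrestricted probabilities, their optimal ratio is $1/2$. Mehta et al. [2015] give the algorithm, Mehta and Panigrahi [2012] prove the upper bound against a linear program, and Udwani [2026] extends that bound to adaptive offline policies. As capacities tend to infinity, the ratio $1-1/e$ is attainable with feedback [Golrezaei et al., 2014, Albers and Schubert, 2024] and without it [Goyal et al., 2020, Udwani, 2024]. These results describe two limits of $\rho(p,c)$.

With feedback, Goyal and Udwani [2023] obtain $1-1/e$ when each probability is the product of an arrival factor and a node factor. For arbitrary probabilities, Udwani [2026] obtains $0.591$, and $0.531$ with node weights. He identifies changing preferences among nodes as the main obstacle. His results need no lower bound on the probabilities. Ours need no feedback, and at unit capacity they exceed these two numbers when $p\ge3/4$ and $p\ge1/4$, respectively. In the related AdWords problem [Mehta et al., 2007], unequal large bids do lower the optimal ratio [Panigrahi and Zhang, 2026].

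Several of our tools are classical. The constant $1-(1+1/c)^{-c}$ is the optimal deterministic ratio for $b$-matching [Kalyanasundaram and Pruhs, 2000]. Section 3 takes the expectation of the exponential prices associated with it [Buchbinder et al., 2007, Feldman et al., 2009]. Random prices and triangular instances come from Karp et al. [1990] and Aggarwal et al. [2011], and Lemma 4 adapts the threshold argument of Devanur et al. [2013]. The differential equation in Section 5 follows Devanur and Jain [2012], who treat divisible items with concave returns. The new ingredients are the passing rule and its analysis.

## 2 PROBLEM FORMULATION

There are $n$ nodes (influencers), known in advance. Node $j$ has an integer capacity $c_j\ge1$ and a weight $w_j>0$. Arrivals (advertisers) come one at a time, in a finite sequence that is fixed in advance. Arrival $i$ reveals probabilities $p_{i1},\dots,p_{in}$, and the algorithm must choose a list $L_i$ of $s\le n$ distinct nodes. Let $P_{ij}$ be independent Bernoulli variables with means $p_{ij}$. The objective is

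$$\mathrm{ALG}=\mathbb E\sum_j w_j\min\Big\{\sum_{i:\,j\in L_i}P_{ij},\ c_j\Big\}.$$

An online algorithm never observes any $P_{ij}$. The model of Chen et al. [2022] is the case $w_j=1$.

A *floor* for node $j$ is a number $p_j\in(0,1]$, known in advance, such that $p_{ij}\in\{0\}\cup[p_j,1]$ for all $i$. Node $j$ is a *neighbor* of arrival $i$ if $p_{ij}>0$.

**Remark** Extra nodes never decrease the objective. We therefore allow shorter lists, which can be padded arbitrarily.

**Measurement** Let $\mathrm{OPT}$ be the largest objective value of any fixed choice of lists. This is the benchmark of Chen et al. Let $\mathrm{OPT}^+$ be the value of the best *adaptive* offline policy. Such a policy knows the instance, treats the arrivals in any order, and observes the outcomes on each list after choosing it. An algorithm is $\gamma$-competitive against a benchmark if it obtains at least $\gamma$ times the benchmark on every instance.

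A *fractional assignment* is a matrix with $x_{ij}\in[0,1]$ and $\sum_jx_{ij}\le s$ for all $i$. Let $\mathrm{LP}$ be the maximum of $\sum_{i,j}w_jp_{ij}x_{ij}$ over fractional assignments with $\sum_ip_{ij}x_{ij}\le c_j$ for all $j$. Then

$$\mathrm{OPT}\le\mathrm{OPT}^+\le\mathrm{LP}.$$

For the second inequality, let $x_{ij}$ be the probability that the policy lists $j$ for $i$ while $j$ is not yet full. This event is independent of $P_{ij}$, so $\sum_ip_{ij}x_{ij}$ is the expected number of counted successes of $j$. A guarantee against $\mathrm{LP}$ thus holds against all three benchmarks.

**Example 1.** *Take two nodes of unit capacity and weight, three arrivals, $s=1$, and all probabilities $1/2$. A fixed assignment does best by giving two arrivals to one node and one to the other, so $\mathrm{OPT}=5/4$. An adaptive policy avoids a full node, so $\mathrm{OPT}^+=\mathbb E\min\{\mathrm{Bin}(3,1/2),2\}=11/8$. Finally, $\mathrm{LP}=3/2$.*

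Define $M_{p,c}(k)=\mathbb E\min\{\mathrm{Bin}(k,p),c\}$ for integers $k\ge0$, and interpolate linearly. Derivatives in this paper are right derivatives. We have

$$M'_{p,c}(u)=p\Pr[\mathrm{Bin}(k-1,p)<c]\qquad\text{for }u\in[k-1,k).$$

Hence $M_{p,c}$ is nondecreasing, concave and bounded, and its derivative tends to zero.

**Lemma 1.** *Let $M=M_{p,c}$ and $\mu=c/p$. Then*

$$\int_0^\infty M'(\mu\tau)e^{-\tau}\,d\tau=p\,\rho(p,c),\qquad\int_0^\infty M(\mu\tau)e^{-\tau}\,d\tau=c\,\rho(p,c).$$

*Moreover, $\rho$ is nondecreasing in both arguments, and $\rho(0,c):=\lim_{p\to0}\rho(p,c)=1-(1+1/c)^{-c}$.*

*Proof.* Let $\tau$ be exponential with mean one, and put $K=\lfloor\mu\tau\rfloor$ and $q=e^{-p/c}$. The first integral is $p\Pr[\mathrm{Bin}(K,p)<c]$. Since $\Pr[K\ge k]=q^k$, we may view $K$ as the length of a sequence of trials that stops with probability $1-q$ before each trial. The next success precedes the stop with probability

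$$\frac{pq}{1-q+pq}=\Big(1+\frac{e^{p/c}-1}{p}\Big)^{-1}.$$

This proves the first identity. The second follows by integration by parts.

The quantity $(e^{p/c}-1)/p$ increases with $p$ and tends to $1/c$ as $p\to0$. For monotonicity in $c$, put $h(v)=\ln(1+(e^{pv}-1)/p)$. Then $h(0)=0$, and $h'(v)=p/(1-(1-p)e^{-pv})$ is nonincreasing. Therefore $c\,h(1/c)$ is nondecreasing in $c$. □

## 3 DETERMINISTIC ALGORITHM

This section uses no floors. For integers $k\ge0$, define

$$\varphi_j(k)=1-\Big(\frac{c_j}{c_j+1}\Big)^{\max\{c_j-k,\,0\}}.$$

This function is nonincreasing, with $\varphi_j(0)=\rho(0,c_j)$. Summing a geometric series gives

$$\min\{k,c_j\}=\sum_{l=0}^{k-1}\varphi_j(l)+c_j\big(\varphi_j(0)-\varphi_j(k)\big).\tag{1}$$

Let $N_{ij}$ be the number of successes of node $j$ before arrival $i$. The algorithm does not see this number, but it can maintain its distribution. It lists the $s$ nodes with the largest scores $w_jp_{ij}\,\mathbb E\varphi_j(N_{ij})$. We call this algorithm BLIND-BALANCE.

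**Theorem 1.** *If all capacities are at least $c$, BLIND-BALANCE is $\rho(0,c)$-competitive against $\mathrm{LP}$, for arbitrary probabilities, weights and $s$.*

*Proof.* Let $N_j$ be the final number of successes of $j$, and put $\bar\varphi_j=\mathbb E\varphi_j(N_j)$. Since $P_{ij}$ is independent of $N_{ij}$, equation (1) gives

$$\mathrm{ALG}=\sum_i\sum_{j\in L_i}w_jp_{ij}\,\mathbb E\varphi_j(N_{ij})+\sum_jw_jc_j\big(\varphi_j(0)-\bar\varphi_j\big).$$

Let $x$ attain $\mathrm{LP}$. The list $L_i$ contains the $s$ largest scores, and $\mathbb E\varphi_j(N_{ij})\ge\bar\varphi_j$. So the first sum is at least $\sum_{i,j}w_jp_{ij}x_{ij}\bar\varphi_j$. In the second sum, use $c_j\ge\sum_ip_{ij}x_{ij}$. Adding the two bounds yields

$$\mathrm{ALG}\ge\sum_{i,j}w_jp_{ij}x_{ij}\varphi_j(0)\ge\rho(0,c)\,\mathrm{LP}.\qquad\square$$

The next theorem shows that this ratio is tight. Its case $s=1$ is due to Kalyanasundaram and Pruhs [2000].

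**Theorem 2.** *For every $c$ and $s$, no deterministic algorithm has a ratio above $\rho(0,c)$ against $\mathrm{OPT}$. This holds even with unit weights, capacities $c$, and probabilities in $\{0,1\}$.*

*Proof.* Take $n$ to be a multiple of $s$, with all nodes initially active. Each stage brings $c$ arrivals whose neighbors are the active nodes. After the stage, the $s$ active nodes with the fewest successes are retired. Assigning each stage to the nodes retired after it shows that $\mathrm{OPT}=cn$.

Let $n_k$ be the number of nodes that end with at least $k$ successes, and let $S_k=n_1+\dots+n_k$. Then $\mathrm{ALG}=S_c$. We claim that

$$S_k\le c(n-n_k+s)\qquad\text{for }1\le k\le c.$$

This is clear if $n_k=0$. Otherwise, consider the first stage after which a node with at least $k$ successes is retired. Every node that stays active then has at least $k$ successes, so at least $S_k$ successes have already occurred. Every node retired earlier has fewer than $k$, so at most $(n-n_k)/s+1$ stages have passed. Each stage produces at most $cs$ successes, which proves the claim.

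Put $C=c(n+s)$. Since $n_k=S_k-S_{k-1}$, the claim says that $C-S_k\ge\frac{c}{c+1}(C-S_{k-1})$. Hence $S_c\le\rho(0,c)\,C$. Now let $n\to\infty$. □

## 4 RANDOMIZED ALGORITHM

The analysis of RANKING rests on a monotonicity property: adding supply never makes other supply less available. Unequal probabilities put this property at risk. A node with a slightly smaller load may win a large arrival and end with a much larger load.

We avoid the difficulty by advancing each node in equal steps. Node $j$ owns an infinite sequence of *tokens*, each standing for success probability $p_j$. When a token makes the highest bid for arrival $i$, it is spent. It takes the arrival with probability $p_j/p_{ij}$, and otherwise passes it on to the next highest bidder. Thus a spent token yields a success with probability exactly $p_j$, whichever arrival it meets.

Write $M_j=w_jM_{p_j,c_j}$. A *price function* for node $j$ is a continuous nonincreasing function $\theta_j:[0,\infty)\to[0,\infty)$ with $\theta_j\le M_j'$. In particular, $\theta_j$ tends to zero.

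---

**Algorithm 1** RANK-AND-PASS

1. For each token $t=(j,k)$, $k=1,2,\dots$, draw independent uniform variables $y_t,V_t\in(0,1)$. The *price* of $t$ is $b_t=\theta_j(k-1+y_t)$.

2. When arrival $i$ comes, each token $t$ of a neighbor $j$ *bids* $b_t\,p_{ij}/p_j$. It *accepts* $i$ if $V_t\le p_j/p_{ij}$. Order these tokens by decreasing bid, breaking ties by smaller $j$ and then by smaller $k$.

3. Start with $L_i=\emptyset$. While $|L_i|<s$ and some neighbor is not in $L_i$:

   (a) Take the first unspent token whose owner is a neighbor outside $L_i$, and mark it spent.

   (b) If this token accepts $i$, add its owner to $L_i$.

---

The tokens of a node are spent in increasing order of $k$, so their variables can be drawn when needed. Each iteration extends the list with probability at least $\min_jp_j$. An arrival therefore needs at most $s/\min_jp_j$ iterations in expectation.

For our main theorem we put $\mu_j=c_j/p_j$ and use

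$$\theta_j(u)=\int_0^\infty M_j'(u+\mu_j\tau)\,e^{-\tau}\,d\tau.\tag{2}$$

This is a price function because $M_j'$ is bounded, nonnegative and nonincreasing.

**Theorem 3.** *Suppose that every node $j$ has a floor $p_j$. With the prices (2), RANK-AND-PASS is $\min_j\rho(p_j,c_j)$-competitive against $\mathrm{LP}$, for arbitrary weights and $s$. In particular, it is $\rho(p,c)$-competitive if all floors are at least $p$ and all capacities are at least $c$.*

We first prove three lemmas and a proposition, all of which hold for arbitrary price functions.

Let $R$ be the set of unspent tokens when $i$ arrives. The *head* of a neighbor is its first token in $R$ that accepts $i$. Heads exist almost surely. The loop lists the owners of the first $s$ heads, or all neighbors if there are fewer than $s$. Consequently, a token $t\in R$ of a neighbor $j$ is spent at $i$ if and only if both of the following hold.

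- **(A)** No accepting token of $j$ in $R$ precedes $t$.
- **(B)** Fewer than $s$ nodes own an accepting token in $R$ that precedes $t$.

In the analysis we also run the algorithm with a token deleted at the start. The same description applies to such a run.

**Lemma 2.** *Consider two runs with the same prices. Suppose that the second starts with a subset of the tokens of the first, and that its variables $V_t$ are at least as large. Then after every arrival, the unspent tokens of the second run form a subset of those of the first.*

*Proof.* Assume that the inclusion holds before arrival $i$. Every unspent accepting token of the second run is then an unspent accepting token of the first. Let $t$ be unspent in the second run. If (A) and (B) hold for $t$ in the first run, they also hold in the second. So if the first run spends $t$ at $i$, the second does too. □

Let $\alpha_i$ be the sum of the bids of the tokens that are spent at $i$ and accept it. For $t=(j,k)$, put $d_t=M_j(k)-M_j(k-1)$, and let $I_t$ be the indicator that $t$ is ever spent. Note that $d_t\ge b_t$.

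**Lemma 3.** $\displaystyle\mathrm{ALG}\ge\sum_i\mathbb E\,\alpha_i+\sum_t\mathbb E\big[(d_t-b_t)I_t\big].$

*Proof.* Fix all variables $y_t$. The loop examines $V_t$ only once, just after it spends $t$. Hence whether and when $t$ is spent does not depend on $V_t$. If $t$ is spent at $i$, it accepts with probability $p_j/p_{ij}$, so its expected contribution to $\alpha_i$ is $b_t$. This gives

$$\sum_i\mathbb E\,\alpha_i=\sum_tb_t\,\mathbb EI_t.$$

It remains to show that $\mathrm{ALG}\ge\sum_td_t\,\mathbb EI_t$.

For $t=(j,k)$, let $Z_{jk}$ be the indicator that $V_t\le p_j$. Condition on the sequence of spent tokens and on which of them accepted. A token that passed has $Z_{jk}=0$. For the tokens that accepted, the variables $V_t$ are independent and uniform on their intervals $(0,p_j/p_{ij}]$. Their indicators $Z_{jk}$ are therefore independent with means $p_{ij}$, exactly like the true outcomes $P_{ij}$. So the expected value of node $j$ is

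$$w_j\,\mathbb E\min\Big\{\sum_kI_{(j,k)}Z_{jk},\,c_j\Big\}=w_j\sum_k\mathbb E\big[I_{(j,k)}\,Z_{jk}\,J_{jk}\big],$$

where $J_{jk}$ is the indicator that $Z_{j1}+\dots+Z_{j,k-1}<c_j$. The equality holds because the spent tokens of $j$ form an initial segment.

The factor $Z_{jk}$ has mean $p_j$ and is independent of $I_{(j,k)}J_{jk}$. Now fix all variables $V_{t'}$ except those of the tokens $(j,1),\dots,(j,k-1)$. The indicator $J_{jk}$ depends only on these $k-1$ variables and is nondecreasing in them. By Lemma 2, $I_{(j,k)}$ is also nondecreasing in them. Bounded nondecreasing functions of independent variables have nonnegative covariance [Harris, 1960]. Hence

$$w_j\,\mathbb E\big[I_tZ_{jk}J_{jk}\big]\ge w_jp_j\Pr[\mathrm{Bin}(k-1,p_j)<c_j]\;\mathbb EI_t=d_t\,\mathbb EI_t.$$

Sum over the tokens and average over the variables $y_t$. □

Let $h_{ij}$ be the bid of the head of neighbor $j$ at arrival $i$. Let $\lambda_i$ be the $s$-th largest of these bids, or zero if there are fewer than $s$ neighbors. Define

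$$a_{ij}=\max\{h_{ij},\lambda_i\},\qquad A_j=\min_{i:\,p_{ij}>0}\ \frac{p_j}{p_{ij}}\,a_{ij}.$$

We ignore nodes that are neighbors of no arrival, since they contribute nothing. A superscript $-t$ refers to the run in which token $t$ is deleted at the start. That run does not depend on $y_t$.

**Lemma 4.** *For every token $t$ of node $j$, we have $A_j^{-t}\le A_j$. Moreover, if $b_t>A_j^{-t}$, then $t$ is spent.*

*Proof.* By Lemma 2, deleting $t$ can only shrink the set of unspent tokens at each arrival. It can therefore only lower the bids of the heads. This proves the first statement.

Suppose that $b_t>A_j^{-t}$ and that $t$ is never spent. Deleting a token that step 3(a) never takes changes no step, so the two runs spend the same tokens at the same times. Choose an arrival $i$ that attains $A_j^{-t}$. The bid of $t$ at $i$ exceeds both $h_{ij}^{-t}$ and $\lambda_i^{-t}$. The first inequality implies (A). The second implies (B), because fewer than $s$ heads bid more than $\lambda_i^{-t}$. So $t$ is spent at $i$, a contradiction. □

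**Proposition 1.** *Put $B_j(u)=M_j(u)-\int_0^u\theta_j(v)\,dv$. For every fractional assignment $x$,*

$$\mathrm{ALG}\ge\sum_j\inf_{u\ge0}\big\{B_j(u)+\ell_j\,\theta_j(u)\big\},\qquad\text{where }\ \ell_j=\sum_i\frac{p_{ij}}{p_j}\,x_{ij}.$$

*Proof.* We bound the two sums in Lemma 3. For each arrival $i$, summing over its neighbors,

$$\sum_jx_{ij}a_{ij}\le s\lambda_i+\sum_j\max\{h_{ij}-\lambda_i,0\}=\alpha_i.$$

Since $a_{ij}\ge A_j\,p_{ij}/p_j$, we obtain $\sum_i\alpha_i\ge\sum_j\ell_jA_j$.

For a token $t=(j,k)$, define

$$G_t(a)=\int_{k-1}^k\big(M_j'(u)-\theta_j(u)\big)\,\mathbf 1[\theta_j(u)>a]\,du.$$

This function is nonincreasing in $a$. Applying Lemma 4 and integrating over $y_t$ gives

$$\mathbb E\big[(d_t-b_t)I_t\big]\ge\mathbb E\big[(d_t-b_t)\,\mathbf 1[b_t>A_j^{-t}]\big]=\mathbb E\,G_t(A_j^{-t})\ge\mathbb E\,G_t(A_j).$$

Therefore

$$\mathrm{ALG}\ge\sum_j\mathbb E\Big[\ell_jA_j+\sum_kG_{(j,k)}(A_j)\Big].$$

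Let $u^*=\inf\{u:\theta_j(u)\le A_j\}$. If $u^*$ is finite, the bracket equals $\ell_jA_j+B_j(u^*)$, which is at least $\ell_j\theta_j(u^*)+B_j(u^*)$. If $u^*$ is infinite, then $A_j=0$, and the bracket is the limit of $\ell_j\theta_j(u)+B_j(u)$ as $u\to\infty$. □

*Proof of Theorem 3.* Equation (2) can be written as

$$\theta_j(u)=\frac1{\mu_j}\int_u^\infty M_j'(v)\,e^{-(v-u)/\mu_j}\,dv.$$

Hence $\mu_j\theta_j'=\theta_j-M_j'$, and so $B_j(u)=\mu_j(\theta_j(0)-\theta_j(u))$.

Let $x$ attain $\mathrm{LP}$. Its capacity constraints say that $\ell_j\le\mu_j$. For every $u$, we then have

$$B_j(u)+\ell_j\theta_j(u)\ge\ell_j\theta_j(0)=\rho(p_j,c_j)\sum_iw_jp_{ij}x_{ij},$$

where the equality is Lemma 1. Proposition 1 completes the proof. □

The guarantee of Theorem 3 is tight for every choice of the parameters.

**Theorem 4.** *For every $p\in(0,1]$, $c$ and $s$, no randomized online algorithm has a ratio above $\rho(p,c)$ against $\mathrm{OPT}^+$. This holds even with unit weights, capacities $c$, probabilities in $\{0,p\}$, and an offline policy that must follow the arrival order.*

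We use a family of instances that is needed again in Section 5. Let $g:[0,1)\to[0,\infty)$ be a step function with finitely many steps, and put

$$u_g(z)=\int_0^z\frac{g(v)}{1-v}\,dv.$$

Take $T$ groups of $N\ge s$ nodes, each node with capacity $c$ and weight one. Number the groups in a uniformly random order that is hidden from the algorithm. Put $g_k=g((k-1)/T)$. Stage $k=1,\dots,T$ has $\lfloor g_kN/s\rfloor$ arrivals. They have probability $p$ for the nodes of groups $k,\dots,T$, and probability zero for all other nodes.

**Lemma 5.** *On this random instance, every online algorithm has expected value at most*

$$NT\Big(\int_0^1M_{p,c}(u_g(z))\,dz+o(1)\Big),$$

*where $o(1)$ tends to zero as $T\to\infty$, uniformly in $N$ and in the algorithm.*

*Proof.* Stage $l$ makes at most $g_lN$ assignments. Given everything that the algorithm has seen through this stage, each group $k\ge l$ is uniform among the $T-l+1$ remaining groups. So the expected number of assignments with probability $p$, averaged over the nodes of group $k$, is at most $\sum_{l\le k}g_l/(T-l+1)$.

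The assignments are independent of the outcomes, so a node that receives $r$ of them has expected value $M_{p,c}(r)$. By Jensen's inequality, the total expected value is at most

$$N\sum_{k=1}^TM_{p,c}\Big(\sum_{l\le k}\frac{g_l}{T-l+1}\Big).$$

For $k=\lceil zT\rceil$ and $z<1$, the inner sum tends to $u_g(z)$. The lemma follows by bounded convergence. □

*Proof of Theorem 4.* Take $g\equiv c/p$, so that $u_g(z)=-(c/p)\ln(1-z)$. By Lemmas 1 and 5, the algorithm obtains at most $NT(c\,\rho(p,c)+o(1))$ in expectation.

In stage $k$, an adaptive offline policy lists $s$ nodes of group $k$ that are not full, for as long as there are that many. Either it runs out of such nodes, or all of its successes count. Its expected value in the stage is therefore at least

$$\mathbb E\min\Big\{\mathrm{Bin}\Big(s\Big\lfloor\frac{cN}{ps}\Big\rfloor,\,p\Big),\ (N-s)c\Big\}.$$

This is $(1-o(1))Nc$ as $N\to\infty$. Some order of the groups is no better for the algorithm than the average, and the theorem follows. □

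Letting $p\to0$ in Theorem 4 and comparing with Theorem 1 settles the case without a floor.

**Corollary 1.** *For unrestricted probabilities and capacities at least $c$, the optimal ratio against $\mathrm{OPT}^+$ is $1-(1+1/c)^{-c}$ for every $s$, for deterministic and randomized algorithms alike.*

## 5 RANKING ALGORITHM

In this section, $p_{ij}\in\{0,p_j\}$ for a known $p_j$, and the benchmark is $\mathrm{OPT}$. This includes the setting of Chen et al. [2022, Section 5], where all $p_j$ are equal and all $c_j$ are equal. They show that $1-1/e$ is optimal by appeal to the case $p=c=s=1$. We determine the optimal ratio for each $p$, $c$ and $s$.

Here no token ever passes. Algorithm 1 becomes a form of RANKING in which a node draws a fresh rank after each assignment. Define

$$r(p,c)=\inf_g\ \frac{\int_0^1M_{p,c}(u_g(z))\,dz}{\int_0^1M_{p,c}(g(z))\,dz},$$

where $g$ ranges over nonnegative integer-valued step functions with finitely many steps and a positive integral.

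**Theorem 5.** *Suppose that $p_{ij}\in\{0,p_j\}$ for all $i$ and $j$. With suitable price functions, Algorithm 1 is $\min_jr(p_j,c_j)$-competitive against $\mathrm{OPT}$, for arbitrary weights and $s$. When all $p_j=p$, $c_j=c$ and $w_j=1$, no randomized online algorithm has a ratio above $r(p,c)$, for any $s$.*

*Proof.* For the upper bound, apply Lemma 5 with $N=s$ and an integer-valued $g$. Listing group $k$ throughout stage $k$ shows that $\mathrm{OPT}\ge s\sum_kM_{p,c}(g_k)$. Let $T\to\infty$ and take the infimum over $g$.

For the guarantee, fix a node and write $M=M_{p_j,c_j}$ and $r=r(p_j,c_j)$. We construct a price function for weight one; the general case follows by multiplying it by $w_j$. Define

$$\pi(b)=\sup_{k\ge1}\frac{rM(k)-b}{k},$$

where $k$ ranges over the integers. This function is nonnegative, nonincreasing and $1$-Lipschitz. Hence the equation

$$B(0)=0,\qquad B'(u)=M'(u)-\pi(B(u))$$

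has a unique continuous solution on $[0,\infty)$. We claim that $B'\ge0$ everywhere.

Suppose not. Once $B'$ is negative it cannot increase, because $M'$ and $\pi$ are nonincreasing. So $B$ is nondecreasing up to some point $u_0$ and then decreases to $-\infty$. We have $\pi(B(u_0))>0$, since otherwise $B(u_0)+M(u)-M(u_0)$ would be the solution beyond $u_0$.

Choose $U$ with $B(U)<0$. On $[0,U]$, the value $\pi(B(u))$ is at least $\pi(B(u_0))>0$. Since $M$ and $B$ are bounded there, only finitely many $k$ matter in the supremum. Since $B$ has two monotone pieces, we can choose a maximizer $k(u)$ that is a step function with finitely many steps. Put

$$z(u)=1-\exp\Big(-\int_0^u\frac{dv}{k(v)}\Big),\qquad\text{so that}\qquad z'(u)=\frac{1-z(u)}{k(u)}.$$

Define $g(z(u))=k(u)$ for $u<U$, and let $g=0$ on $[z(U),1)$. Then $u_g(z(u))=u$ for $u\le U$, and $u_g=U$ afterwards. Consequently,

$$\int_0^1M(u_g(z))\,dz=\int_0^UM'(u)\,(1-z(u))\,du.$$

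Since $rM(k(u))=B(u)+k(u)\,\pi(B(u))$, we also have

$$r\int_0^1M(g(z))\,dz=\int_0^U\Big(\frac{B(u)}{k(u)}+\pi(B(u))\Big)(1-z(u))\,du.$$

The first quantity minus the second is

$$\int_0^U\Big(B'(u)-\frac{B(u)}{k(u)}\Big)(1-z(u))\,du=B(U)\,(1-z(U))<0.$$

This contradicts the definition of $r$ and proves the claim.

By the claim, $\theta(u)=\pi(B(u))$ is a price function, and $B(u)=M(u)-\int_0^u\theta(v)\,dv\ge0$. By the definition of $\pi$,

$$B(u)+k\,\theta(u)\ge rM(k)\qquad\text{for all }u\ge0\text{ and all integers }k\ge0.$$

Now apply Proposition 1 to an assignment $x$ that attains $\mathrm{OPT}$. Each $\ell_j$ is an integer, and $\mathrm{OPT}=\sum_jM_j(\ell_j)$. Hence $\mathrm{ALG}\ge\sum_jr(p_j,c_j)M_j(\ell_j)$, as required. □

## 6 CONCLUSION

We determined the optimal competitive ratio of failure-aware assignment against an adaptive offline policy, for every list size, minimum capacity and known floor. Without a floor, randomization does not help. With a floor $p$, it raises the ratio from $\rho(0,c)$ to

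$$\rho(p,c)=1-\frac1e-\frac{1-p}{2ec}+O(c^{-2}),$$

and unequal probabilities above the floor cost nothing.

Against the offline optimum without feedback, we determined the deterministic ratio in general, and the randomized ratio when each node has one nonzero probability. Whether a randomized algorithm can reach $1-1/e$ against that benchmark for arbitrary probabilities is not settled here.
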